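# Which Convex Functions Can Be Learned from Their Gradients? A Characterization and Its Application to Economics

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks which shape restrictions make the gradient of a convex function on $\mathbb R^d$ learnable from samples $(x_i,\nabla f(x_i))$ under an arbitrary distribution. A shape restriction is a set $K$ of permitted Hessians. Separability, substitutability and complementarity are examples. Under a mild regularity condition we give a complete answer: $K$ is PAC learnable *if and only if* it has *finite type*, meaning that it lies in a cone generated by finitely many matrices $vv^\top$. In that case a linear program predicts the gradient within $\varepsilon$, with probability $1-\delta$, from $O(\varepsilon^{-d}/\delta)$ samples, even if the gradient is discontinuous. This bound is optimal whenever $K$ has an interior point. If $K$ does not have finite type, no number of samples achieves error $1/10$, even when function values are also observed.

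We apply the characterization to revealed preferences. Demand for substitutes is not learnable, but it becomes learnable under the law of aggregate demand. The expenditure shares of homothetic gross-substitutes buyers are learnable as well. Finally, with no restriction at all, $\Theta(\varepsilon^{-d/2}/\delta)$ samples are necessary and sufficient to find a bundle that is $\varepsilon$-optimal for the buyer.

## 1 Introduction

Consider a buyer with quasi-linear utility and a concave value function over bundles of $d$ divisible goods. Write $x$ for the negated price vector. Her surplus $f(x)=\max_y[\mathrm{val}(y)+x\cdot y]$ is convex in $x$, and the bundle she buys is $\nabla f(x)$. Forecasting her demand from a purchase history therefore means learning the gradient of a convex function from examples.

Dawkins, Han, and Xu (2022) studied this problem under the name *first-order convex fitting*. They described the data sets that some convex function fits, and asked how much data makes a fit predictive. They proved distribution-free bounds for separable functions and for functions with few linear pieces, and conjectured that no finite bound exists for general convex functions when $d>1$.

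Most assumptions that economists make lie between these extremes. They say how demand may respond to prices, for instance that goods are substitutes, and they fix neither a functional form nor a Lipschitz constant. This raises the following question.

> Which restrictions on the shape of a convex function make its gradient predictable from finitely many samples, whatever the distribution? How many samples are then needed?

### 1.1 Our Results and Techniques

Our main result, Theorem 1, answers this question for all regular restrictions on the Hessian. A restriction is learnable exactly when all its Hessians are nonnegative combinations of one finite list of rank-one matrices. Separability is the case where the list comes from the coordinate axes. For restrictions with an interior point, only two sample complexities are possible: $\Theta(\varepsilon^{-d}/\delta)$ and infinity. The table gives examples for $d\ge2$. Asymptotic notation hides constants that depend on $d$ and the restriction.

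| Restriction on demand | Hessians $H\succeq0$ | Samples |
|---|---|---|
| None | all | $\infty$ |
| Complements | $H_{ij}\ge0$ | $\infty$ |
| Substitutes | $H_{ij}\le0$ for $i\ne j$ | $\infty$ |
| Strong substitutes | $H_{ij}\le0$ for $i\neq j$, and $H\mathbf 1\ge0$ | $\Theta(\varepsilon^{-d}/\delta)$ |

Gradients of finite type can jump, so nearby inputs need not have nearby gradients. Our upper bound uses a packing in the space of *outputs*. We leave out each sample in turn and combine its true gradient with the worst prediction consistent with the other samples. The resulting points are separated in proportion to the prediction errors, so few errors can be large.

For the lower bound, we show that a restriction not of finite type contains two Hessians whose effects along some direction nearly cancel. Alternating between them hides arbitrarily many independent bits in a bounded gradient. For the first three rows of the table, Theorem 2 gives a construction on a fixed cube.

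Theorem 3 shows what remains learnable without any restriction. A second packing argument finds a nearly optimal bundle for every buyer, at the optimal rate.

### 1.2 Related Work

Kalai (2003) studied the PAC learnability of rational choice. For a buyer with a budget, Beigman and Vohra (2006) showed that general demand is not learnable and that a Lipschitz-type assumption restores learnability; see also Gauthier, Malhotra, and Troccoli Moretti (2022). Zadimoghaddam and Roth (2012) and Balcan et al. (2014) treated linear, separable, CES and Leontief utilities. These positive results, like those of Dawkins, Han, and Xu, assume continuity, separability or finitely many parameters. We know of no earlier characterization of the learnable shape restrictions.

Finite type is a Hessian version of the finite *demand types* of Baldwin and Klemperer (2019), who introduced demand types to study the existence of equilibria. Strong substitutes (Milgrom and Strulovici 2009) is the leading example. Goldberg, Lock, and Marmolejo-Cossío (2020) learn such demand for indivisible goods from chosen queries. Hsu et al. (2016) prove generalization bounds when the buyers are random. In our model the buyer is fixed and the prices are random.

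Several of our tools have precedents. The leave-one-out method follows Haussler, Littlestone, and Warmuth (1994), and we use it for inference from the sample as do Kane et al. (2017). Lemma 1 is a form of the boundedness of scaled projections (Stewart 1989; Todd 1990; Forsgren and Sporre 2001). We also need a converse. Its proof extends the rank-one decomposition of well-conditioned matrices due to Motzkin and Wasow (1952). Theorem 3 uses the parametrization of Minty (1962) and the function of Fitzpatrick (1988). For $d\ge5$, its exponent is familiar from the estimation of optimal transport maps (Manole et al. 2024).

## 2 The Problem of Learning Gradients

Throughout, $\|\cdot\|$ is the Euclidean or operator norm and $[T]=\{1,\dots,T\}$. A *shape restriction* is a nonempty set $K$ of symmetric positive semidefinite $d\times d$ matrices.

Let $X\subset\mathbb R^d$ be bounded, open and convex. A function $f:X\to\mathbb R$ *obeys* $K$ if, on every open convex set whose closure lies in $X$, it is a pointwise limit of $C^2$ functions with all Hessians in $K$. Such an $f$ is convex and may have kinks. If $K$ is a closed convex cone, mollification shows that $f$ obeys $K$ whenever its distributional Hessian takes values in $K$.

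An *instance* consists of:

- a domain $X$;
- a function $f$ that obeys $K$ on $X$ and has all its gradients in $[0,1]^d$;
- a distribution $\mathcal D$ on $X$ under which $f$ is almost surely differentiable.

The last condition is automatic if $\mathcal D$ has a density.

**Problem** (Gradient learning). *A learner receives $T$ pairs $(x_i,y_i)$, where the $x_i$ are drawn independently from $\mathcal D$ and $y_i=\nabla f(x_i)$. Given a fresh $x\sim\mathcal D$, it outputs $\hat y$. What is the least $T=m_K(\varepsilon,\delta)$ for which some learner guarantees, on every instance,*
$$\Pr\big[\|\hat y-\nabla f(x)\|\ge\varepsilon\big]\le\delta\ ?$$

The probability is over the sample, the test point and the learner's coins. We call $K$ *learnable* if $m_K(\varepsilon,\delta)<\infty$ for all $\varepsilon,\delta>0$. As in the bound of Dawkins, Han, and Xu for separable functions, the sample size may not depend on $X$ or $\mathcal D$.

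We call $K$ *regular* if it lies in a linear space $L$ spanned by symmetric rank-one matrices, and its interior relative to $L$ is dense in $K$ and has finitely many connected components. Regular restrictions include:

- every convex restriction with an interior point;
- every set of positive definite matrices defined by finitely many strict polynomial inequalities, and its closure;
- for every $V\subseteq\mathbb R^d$, the cone $K_V$ of finite sums $\sum_{v\in V}a_vvv^\top$ with $a_v\ge0$.

Some such condition is needed. If $K$ is countable, for example, only quadratics obey it.

## 3 A Complete Characterization of Learnability

**Definition 1** (Finite type). *A restriction $K$ has* finite type *if $K\subseteq K_V$ for some finite set $V\subset\mathbb R^d$.*

**Theorem 1.** *A regular shape restriction $K$ is learnable if and only if it has finite type. More precisely:*

*(a) If $K\subseteq K_V$ with $V$ finite, there is a constant $\kappa=\kappa(V)$ such that*
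$$m_K(\varepsilon,\delta)\le\frac1\delta\Big(\frac{4\kappa\sqrt d}{\varepsilon}\Big)^d .$$

*(b) If $K$ does not have finite type, then $m_K(1/10,1/5)=\infty$, even when $f$ is $C^2$ and $\mathcal D$ is uniform on $X$.*

*(c) If $K$ has an interior point among the symmetric matrices, then $m_K(\varepsilon,\delta)=\Omega(\varepsilon^{-d}/\delta)$ for all small $\varepsilon$ and all $\delta\le1/4$.*

*Parts (b) and (c) hold even if the learner knows $X$ and $\mathcal D$ and observes the values $f(x_i)$.*

We make three remarks before the proof. First, only part (b) uses regularity.

Second, part (a) is constructive. Algorithm 1 solves a linear system with $d+T|V|$ variables. When $\mathcal D$ has a density, the same bound holds for $\hat y=\nabla h(x)$, where $h$ is *any* function that obeys $K$, has gradients in $[0,1]^d$, and satisfies $\nabla h(x_i)=y_i$ for all $i$. So whenever learning is possible, fitting within the class achieves it.

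Third, part (c) shows that the exponent $d$ cannot be improved in general. It can be improved for some restrictions without interior, such as separability.

### 3.1 Proof of Theorem 1

#### Proof of Sufficiency

Fix a finite $V$ with $K\subseteq K_V$. For $u\in\mathbb R^d$ define
$$C(u)=\{Hu:H\in K_V\}=\Big\{\sum_{v\in V}a_v(v\cdot u)\,v:\ a_v\ge0\Big\}.$$
This cone is finitely generated, hence closed, and $C(-u)=-C(u)$.

**Lemma 1.** *There is $\kappa\ge1$ such that $\sum_j\|z_j\|\le\kappa\|\sum_jz_j\|$ for all $u$ and all $z_1,\dots,z_k\in C(u)$.*

*Proof.* The cone $C(u)$ depends only on the signs $s_v=\operatorname{sign}(v\cdot u)$. There are finitely many sign patterns, so it suffices to treat one, and we may assume it is nonzero. Choose a unit vector $w$ with this pattern, and put $c=\min_{s_v\neq0}|v\cdot w|/\|v\|>0$. Any $z\in C(u)$ equals $\sum_{s_v\neq0} b_vs_vv$ with $b_v\ge0$, so $w\cdot z=\sum b_v|v\cdot w|\ge c\|z\|$. Hence $c\sum_j\|z_j\|\le w\cdot\sum_jz_j\le\|\sum_jz_j\|$. ∎

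**Lemma 2.** *If $f$ obeys $K$ and is differentiable at $x$ and $x'$, then $\nabla f(x)-\nabla f(x')\in C(x-x')$.*

*Proof.* For a $C^2$ function with Hessians in $K$, the difference is $\bar H(x-x')$, where $\bar H\in K_V$ is the average Hessian on the segment. If convex functions converge pointwise on an open convex set, their gradients converge wherever the limit is differentiable (Rockafellar 1970, Theorem 24.5). The claim follows because $C(x-x')$ is closed. ∎

**Algorithm 1: Prediction under a finite type**

> *Input:* the set $V$, samples $(x_i,y_i)_{i\in[T]}$, and a test point $x$.
>
> Find $q\in[0,1]^d$ and $a_{i,v}\ge0$ such that
> $$q-y_i=\sum_{v\in V}a_{i,v}\,\big(v\cdot(x-x_i)\big)\,v\qquad\text{for all } i\in[T].$$
> *Return* $q$.

The possible outputs form the polytope
$$Q(x)=\{q\in[0,1]^d:\ q-y_i\in C(x-x_i)\text{ for all } i\}.$$
By Lemma 2 it contains $\nabla f(x)$. It also contains $\nabla h(x)$ for every fit $h$ as in the second remark. Let $r(x)=\max_{q\in Q(x)}\|q-\nabla f(x)\|$. We claim that
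$$\mathbb E\big[r(x)^d\big]\le\frac{(4\kappa\sqrt d)^d}{T+1}.\tag{1}$$
Part (a) then follows from Markov's inequality.

To prove (1), draw $T+1$ samples. For each $i$, let $r_i$ be the value of $r(x_i)$ computed from the other $T$ samples, and let $q_i$ attain it. For $i\ne j$, the three vectors
$$q_i-y_j,\qquad y_i-y_j,\qquad y_i-q_j$$
all lie in $C(x_i-x_j)$. The first does so by the choice of $q_i$, and the second by Lemma 2. The third does because $q_j-y_i\in C(x_j-x_i)$. Their sum is $z_i-z_j$, where $z_i=q_i+2y_i$. Lemma 1 gives
$$r_i=\|q_i-y_i\|\le\|q_i-y_j\|+\|y_i-y_j\|\le\kappa\|z_i-z_j\|.$$
The same bound holds for $r_j$. So the open balls with centers $z_i$ and radii $r_i/(2\kappa)$ are pairwise disjoint.

The centers lie in $[0,3]^d$ and the radii are at most $\sqrt d/2$. All the balls therefore lie in one ball of radius $2\sqrt d$. Comparing volumes gives $\sum_i r_i^d\le(4\kappa\sqrt d)^d$. Each $r_i$ has the same distribution as $r(x)$, which proves (1). ∎

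The bound also holds with high confidence. With $2(4\kappa\sqrt d/\varepsilon)^d/\delta$ samples, the event $\mathcal D\{x:r(x)\ge\varepsilon\}\le\delta$ has probability at least $1/2$. Further samples only shrink $Q(x)$, so $\lceil\log_2(1/\beta)\rceil$ such batches raise this probability to $1-\beta$.

#### Proof of Necessity

All our lower bounds use the following standard argument. Observations are exact, so each one must be prevented from revealing bits stored elsewhere.

**Lemma 3.** *Let $R_1,\dots,R_N$ be disjoint sets, each of $\mathcal D$-mass $\mu$. Let $(X,f_\sigma,\mathcal D)$ be instances indexed by $\sigma\in\{\pm1\}^N$. Suppose that:*

1. *on $R_i$, the value and gradient of $f_\sigma$ depend on $\sigma$ only through $\sigma_i$;*
2. *at $\mathcal D$-almost every point outside $\bigcup_iR_i$, they do not depend on $\sigma$;*
3. *on a subset of each $R_i$ of mass at least $\pi\mu$, the two possible gradients are at least $2\varepsilon$ apart.*

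*Then, for every learner using $T$ samples with function values, there is a $\sigma$ on which it errs by at least $\varepsilon$ with probability at least $\frac12\pi N\mu(1-T\mu)$.*

*Proof.* Draw $\sigma$ uniformly. With probability at least $\pi N\mu(1-T\mu)$, the test point falls in the subset from condition 3 of some $R_i$ that contains no sample. Given everything the learner sees, $\sigma_i$ is then uniform. Any prediction is at distance at least $\varepsilon$ from one of the two candidates. ∎

We also need a converse to Lemma 1, which is proved in Appendix A.

**Proposition 1.** *Let $U$ be any shape restriction. Suppose there is a constant $\kappa$ such that $\|Au\|\le\kappa\|Au+tBu\|$ for all $A,B\in U$, $t>0$ and $u\in\mathbb R^d$. Then $U$ has finite type.*

Now let $K$ be regular and not of finite type. Finite type is preserved by finite unions and by closure. So some component $U$ of the relative interior of $K$ does not have finite type. The set $U$ is open in $L$ and path-connected. Fix a basis $b_1b_1^\top,\dots,b_kb_k^\top$ of $L$. Given $T$, take $N>5T$ and $\eta=1/(100N)$.

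*Step 1: two Hessians that cancel.* By Proposition 1, there are $A,B\in U$, $\alpha\in(0,1)$ and $u$ with
$$\|\alpha Au+(1-\alpha)Bu\|<\eta\|\alpha Au\|.$$
Perturb $u$ so that $b_j\cdot u\ne0$ for all $j$. Scale $u$ so that $g=\alpha Au$ has norm $1/3$. Then scale each $b_j$ so that $b_j\cdot u=1$.

Let $H^0$ equal $A$ on $[0,\alpha)$ and $B$ on $[\alpha,1]$. Define the tent function
$$\ell(s)=\min\Big\{\frac s\alpha,\frac{1-s}{1-\alpha}\Big\}.$$
Then $\int_0^sH^0u$ is within $\eta/3$ of $\ell(s)g$ for all $s\in[0,1]$.

Fix a path in $U$ from $A$ to $B$, and use it to modify $H^0$ on two short intervals. This gives a continuous $H:[0,1]\to U$ that equals $A$ within some distance $\tau>0$ of both endpoints. If the intervals are short enough, then
$$G(s)=\int_0^sH(t)u\,dt\quad\text{satisfies}\quad\|G(s)-\ell(s)g\|\le\eta .$$
In particular, $\|G(1)\|\le\eta$. The reversed path $\bar H(s)=H(1-s)$ has integral $\bar G(s)=G(1)-G(1-s)$, which is within $2\eta$ of $-\ell(1-s)g$.

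*Step 2: the hard functions.* For $\sigma\in\{\pm1\}^N$, define a continuous $H_\sigma:\mathbb R\to U$ as follows. On the block $[2i-2,2i]$, it runs through $H$ and then $\bar H$ if $\sigma_i=1$, and through $\bar H$ and then $H$ otherwise. Outside $[0,2N]$ it equals $A$.

Write $H_\sigma(s)=\sum_ja_{\sigma,j}(s)\,b_jb_j^\top$. Let $\phi_{\sigma,j}$ solve $\phi''=a_{\sigma,j}$ with $\phi(0)=\phi'(0)=0$, and put
$$f_\sigma(x)=\tfrac12\mathbf 1\cdot x+\sum_{j}\phi_{\sigma,j}(b_j\cdot x).$$
The Hessian of $f_\sigma$ is continuous and lies in $L$ everywhere. On the axis $\mathbb Ru$ we have
$$\nabla^2f_\sigma(su)=H_\sigma(s),\qquad \nabla f_\sigma(su)=\tfrac12\mathbf 1+\int_0^sH_\sigma(t)u\,dt .$$
These functions have three properties.

- *Boundedness.* Each complete unit interval contributes $G(1)$ to the integral. So for $s\in[0,2N]$, the integral has norm at most $2N\eta+\frac13+2\eta<0.4$.

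- *Locality.* The two patterns on a block have equal integrals, and both are symmetric about its midpoint. Their first moments therefore agree too. It follows that $\phi_{\sigma,j}$ and $\phi'_{\sigma,j}$ do not depend on $\sigma$ at even integers. Since $H_\sigma=A$ near the integers, the restriction of $\phi_{\sigma,j}$ to $[2i-2-\tau,\,2i+\tau]$ depends only on $\sigma_i$.

- *Separation.* Let $s$ lie in block $i$ and have fractional part $\xi\in[\frac14,\frac34]$. Flipping $\sigma_i$ changes $\nabla f_\sigma(su)$ by $\pm(G(\xi)-\bar G(\xi))$. By concavity,
$$\ell(\xi)+\ell(1-\xi)\ge\ell(\tfrac14)+\ell(\tfrac34)\ge2\int_0^1\ell=1 .$$
So the change has norm at least $\frac13-3\eta>0.3$.

*Step 3: the domain.* Let $X=\{su+z:\ 0<s<2N,\ z\perp u,\ \|z\|<\rho\}$. By compactness of the axis, we can choose $\rho>0$ so that, for every $\sigma$ and every $x=su+z\in X$,
$$\nabla^2f_\sigma(x)\in U,\qquad\|\nabla f_\sigma(x)-\nabla f_\sigma(su)\|<0.05,\qquad\max_j|b_j\cdot z|<\tau .$$
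Then each $f_\sigma$ obeys $K$ on $X$ and has gradients in $[0,1]^d$.

Let $\mathcal D$ be uniform on $X$, and let $R_i$ be the part of $X$ over the interior of block $i$. By locality, $f_\sigma$ on $R_i$ depends only on $\sigma_i$. By separation, the two possible gradients differ by more than $0.2$ on half of $R_i$. Apply Lemma 3 with $\mu=1/N$ and $\pi=1/2$. The error is at least $1/10$ with probability at least $\frac14(1-T/N)>\frac15$. Since $T$ was arbitrary, part (b) follows. ∎

#### Proof of Optimality

Let $A$ be an interior point of $K$. Choose $\rho\in(0,1]$ so that $\|Ax\|\le1/4$ on $X=(0,\rho)^d$. Fix a smooth $\psi$, compactly supported in the open unit ball, whose gradient is a constant unit vector near $0$. Choose $\gamma>0$ so that $A\pm\gamma\nabla^2\psi(x)\in K$ for all $x$.

Put $h=\varepsilon/\gamma$. For small $\varepsilon$, the cube $X$ contains disjoint balls of radius $h$ with centers $c_0,\dots,c_N$, where $N=\Omega(\varepsilon^{-d})$. Define
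$$f_\sigma(x)=\tfrac12\mathbf 1\cdot x+\tfrac12x^\top Ax+\gamma h^2\sum_{i=1}^N\sigma_i\,\psi\Big(\frac{x-c_i}h\Big).\tag{2}$$
These functions obey $K$, and for small $\varepsilon$ their gradients on $X$ lie in $[0,1]^d$. Near each $c_i$ with $i\ge1$, the two possible gradients are $2\varepsilon$ apart.

Spread mass $\mu=4\delta/N$ over a small neighborhood of each such $c_i$, and the remaining mass near $c_0$. By Lemma 3, the failure probability is at least $2\delta(1-4\delta T/N)$. This exceeds $\delta$ whenever $T<N/(8\delta)$, which proves part (c). ∎

### 3.2 The Characterization on a Fixed Domain

The domains in part (b) are thin cylinders, which correspond to prices that move nearly in lockstep. For the cones of main economic interest, the domain can instead be a cube fixed in advance.

**Theorem 2.** *Let $K$ be a convex cone with an interior point that contains $vv^\top$ for infinitely many unit vectors $v$. Then $m_K(1/10,1/5)=\infty$ even when $X=(-1,1)^d$ and $\mathcal D$ has a density. In particular, a cone $K_V$ with an interior point is learnable on the cube if and only if $V$ has finitely many directions.*

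*Proof.* Given $T$, take $N>5T$, $t_i=i/(N+1)$ and $\beta=1/(4N+4)$. Make the following choices.

- For each $\sigma\in\{\pm1\}^N$, choose a smooth compactly supported $\psi_\sigma:\mathbb R\to\mathbb R$ with $|\psi_\sigma'|\le1$ that equals $\sigma_i\beta$ near $t_i$.
- Choose a smooth convex $\chi$ with $\chi(s)=\max\{s,0\}$ for $|s|\ge\beta/2$.
- Choose $M$ in the interior of $K$ with $\|Mx\|\le1/4$ on $X$.

There are distinct, arbitrarily close unit vectors $v,v'$ with $vv^\top,v'v'^\top\in K$. Write $v=a+\tau w$ and $v'=a-\tau w$, where $w$ is a unit vector orthogonal to $a$ and $\tau>0$ is small. Define
$$f_\sigma(x)=\tfrac12\mathbf 1\cdot x+\tfrac12x^\top Mx+\frac\tau4\,\chi\Big(\frac{a\cdot x}\tau+\psi_\sigma(w\cdot x)\Big).$$
The last term has gradient $\frac14\chi'\cdot(a+\tau\psi_\sigma'w)$, whose norm is at most $1/4$. Hence $\nabla f_\sigma\in[0,1]^d$ on $X$. Differentiating again gives
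$$\nabla^2f_\sigma=\frac{\chi''}{4\tau}\Big[\frac{1+\psi_\sigma'}2vv^\top+\frac{1-\psi_\sigma'}2v'v'^\top\Big]+\Big[M+\frac\tau4\big(\chi'\psi_\sigma''-\chi''(1-\psi_\sigma'^2)\big)ww^\top\Big].$$
The first bracket lies in $K$. The functions $\chi$ and $\psi_\sigma$ were chosen before $\tau$, so the second bracket also lies in $K$ once $\tau$ is small. Thus $f_\sigma$ obeys $K$.

On a small ball $R_i$ around $t_iw$, the function $f_\sigma$ depends only on $\sigma_i$. The two possible gradients there differ by $a/4$, whose norm exceeds $1/5$ for small $\tau$. Give each ball mass $1/N$ and apply Lemma 3. ∎

Taking $K$ to be the whole positive semidefinite cone confirms the conjecture of Dawkins, Han, and Xu for every $d\ge2$.

## 4 Learning without a Shape Restriction

Even when an agent's choice cannot be predicted, we may be able to find a choice that serves her almost as well. Let $c:[0,1]^d\to\mathbb R$ be an unknown continuous convex function, and let $f(x)=\max_y[x\cdot y-c(y)]$. We observe i.i.d. pairs $(x_i,y_i)$, where $x_i\in[0,1]^d$ and $y_i$ is a maximizer at $x_i$. The *loss* of a recommendation $q\in[0,1]^d$ at $x$ is
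$$\operatorname{loss}(q)=f(x)-[x\cdot q-c(q)].$$
For a buyer, after translating the prices, this is the surplus she forgoes by taking $q$.

**Theorem 3.** *A learner that solves one linear program achieves $\Pr[\operatorname{loss}\ge\varepsilon]\le\delta$ from $\lceil(4d/\varepsilon)^{d/2}/\delta\rceil$ samples, for every $c$ and every distribution. For small $\varepsilon$ and $\delta\le1/4$, every learner needs $\Omega(\varepsilon^{-d/2}/\delta)$ samples, even if it observes function values.*

*Proof.* Given $x$, the learner finds a probability vector $\lambda$ attaining
$$\Gamma(x)=\min_\lambda\max_{q\in[0,1]^d}\sum_i\lambda_i\,(x-x_i)\cdot(q-y_i),$$
and returns $\hat y=\sum_i\lambda_iy_i$. This is a linear program, because the inner maximum separates over coordinates.

Let $y$ be a maximizer at $x$. Optimality of $y_i$ at $x_i$ gives $c(y_i)-c(y)\le x_i\cdot(y_i-y)$. Hence $\operatorname{loss}(y_i)\le(x-x_i)\cdot(y-y_i)$. By convexity of $c$,
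$$0\le\operatorname{loss}(\hat y)\le\Gamma(x)\le d .$$
By the minimax theorem, $\Gamma(x)=\max_q\min_i(x-x_i)\cdot(q-y_i)$.

Draw $T+1$ samples. Let $\Gamma_i$ be the value of $\Gamma(x_i)$ computed from the others, and let $q_i$ attain the last maximum. Put $m_i=(q_i+y_i)/2$ and $z_i=x_i+m_i$. For $i\neq j$,
$$\Gamma_i+\Gamma_j\le(x_i-x_j)\cdot(q_i-y_j)+(x_j-x_i)\cdot(q_j-y_i)=2(x_i-x_j)\cdot(m_i-m_j).$$
Since $\|a+b\|^2\ge4a\cdot b$, we obtain
$$\|z_i-z_j\|^2\ge2(\Gamma_i+\Gamma_j)\ge\big(\sqrt{\Gamma_i}+\sqrt{\Gamma_j}\big)^2 .$$
So the open balls of radii $\sqrt{\Gamma_i}$ around the points $z_i\in[0,2]^d$ are disjoint. They lie in a ball of radius $2\sqrt d$, which gives $\sum_i\Gamma_i^{d/2}\le(4d)^{d/2}$. By symmetry, $\mathbb E[\Gamma(x)^{d/2}]\le(4d)^{d/2}/(T+1)$. Markov's inequality gives the upper bound.

For the lower bound, use the functions (2) with $A=I$ and $K=\{H:\frac12I\preceq H\preceq2I\}$. They are defined on all of $\mathbb R^d$. Let $c$ be the convex conjugate of $f_\sigma$, restricted to $[0,1]^d$. It is $\frac12$-strongly convex, and the maximizer at $x\in X$ is $\nabla f_\sigma(x)$. Hence $\operatorname{loss}(q)\ge\frac14\|q-\nabla f_\sigma(x)\|^2$. The proof of Theorem 1(c), applied with accuracy $2\sqrt\varepsilon$, gives the claim. ∎

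## 5 Economic Applications

**Substitutes and the law of aggregate demand.** Let $f$ be a buyer's surplus as in Section 1, with $d\ge2$. Goods are *substitutes* if raising one price never lowers the demand for another good, so that $H_{ij}\le0$ for $i\ne j$. They are *complements* if $H_{ij}\ge0$. The *law of aggregate demand* says that raising a price never increases the total quantity bought, so that $H\mathbf 1\ge0$. Substitutes that satisfy this law are *strong substitutes*.

**Corollary 1.** *Substitutes demand and complements demand are not learnable, even on the cube. Strong substitutes demand has sample complexity $\Theta(\varepsilon^{-d}/\delta)$, and $(6d^2/\varepsilon)^d/\delta$ samples suffice.*

*Proof.* All three cones have interior points. Let $e_i$ denote the coordinate vectors. For every $t>0$, the first cone contains $vv^\top$ with $v=e_1-te_2$, and the second contains it with $v=e_1+te_2$. So Theorem 2 applies to both.

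A strong substitutes Hessian can be written as
$$H=\sum_{i<j}(-H_{ij})(e_i-e_j)(e_i-e_j)^\top+\sum_i(H\mathbf 1)_i\,e_ie_i^\top ,$$
so this cone has finite type. Every sign pattern in Lemma 1 is realized by an integer vector with entries in $[-d,d]$. This gives $\kappa\le\sqrt2\,d^{3/2}$, and Theorem 1 completes the proof. ∎

**Buyers with budgets.** The characterization also applies in the classical budget model. Consider a homothetic buyer of goods $0,1,\dots,d$ with unit expenditure function $E$. Her demand satisfies *gross substitutes* if, at a fixed budget, raising one price never lowers the demand for another good. This nonparametric class includes linear, Cobb–Douglas and all substitutes CES preferences.

**Corollary 2.** *The expenditure shares of a homothetic gross-substitutes buyer of $d+1$ goods are learnable from $O(\varepsilon^{-d}/\delta)$ samples, under any price distribution with a density.*

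*Proof.* The shares $s_0,\dots,s_d$ sum to one and depend only on relative prices. Let $x_i$ be the logarithm of the price of good $i$ relative to good $0$, and put
$$f(x)=\mathbf 1\cdot x-\log E(1,e^{x_1},\dots,e^{x_d}).$$
By Shephard's lemma, $\partial_if=1-s_i$. After mollification, $H_{ij}=-\partial_js_i\le0$ for $i\neq j$, and $\sum_iH_{ij}=\partial_js_0\ge0$. So $f$ obeys the strong substitutes restriction. ∎

**Marginal values.** One may also predict prices from bundles. This replaces $f$ by its conjugate and each Hessian by its inverse. Finite type is preserved by inversion. Indeed, if $H=\sum_va_vvv^\top$ is invertible, the Cauchy–Binet formula gives
$$\det(H)\,H^{-1}=\sum_{S\subseteq V,\ |S|=d-1}\Big(\prod_{v\in S}a_v\Big)w_Sw_S^\top ,$$
where $w_S$ is the generalized cross product of the vectors in $S$. Inversion also preserves openness and connectedness. So for a connected open set of positive definite Hessians, demand is learnable if and only if marginal values are.

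## A Proof of Proposition 1

Let $U'=\{sA+tI:\ A\in U,\ s,t>0\}$. This set consists of positive definite matrices and is closed under positive scaling. Its closure contains $U$, so it suffices to show that $U'$ has finite type.

For $M\succeq0$ and $t>0$, we have $\|(M+tI)u\|\ge\max\{\|Mu\|,t\|u\|\}$. The hypothesis therefore gives, with $\kappa'=\kappa+1$,
$$\|Au\|\le\kappa'\|(A+B)u\|\qquad\text{for all }A,B\in U',\ u\in\mathbb R^d.\tag{3}$$

Write $\lambda_1(H)\ge\dots\ge\lambda_d(H)$ for the eigenvalues of $H$. A *frame* is an ordered orthonormal basis. An *eigenframe* of $H$ is a frame of eigenvectors listed in this order.

**Lemma A.1.** *Every frame $(e_1,\dots,e_d)$ has a neighborhood and a constant $C$ with the following property. If $H\in U'$ has an eigenframe in the neighborhood, then $\|He_j\|\le C\lambda_j(H)$ for all $j$.*

*Proof.* Suppose not. Then there are an index $j$ and matrices $H_n\in U'$, with eigenvalues $\lambda_i^n$ and with eigenframes converging to $(e_1,\dots,e_d)$, such that $\|H_ne_j\|/\lambda_j^n\to\infty$. In particular, $\lambda^n_j/\lambda_1^n\to0$.

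Pass to a subsequence along which every ratio $\lambda_{i+1}^n/\lambda_i^n$ converges. Let $k<j$ be the largest index for which $\lambda_{k+1}^n/\lambda_k^n\to0$. Then $\lambda_{k+1}^n=O(\lambda_j^n)$.

Let $\Pi_n$ be the orthogonal projection onto the span of the last $d-k$ vectors of the eigenframe of $H_n$. It converges to the projection $\Pi$ onto the span of $e_{k+1},\dots,e_d$. The matrices $B_n=H_n/\sqrt{\lambda_k^n\lambda_{k+1}^n}$ lie in $U'$ and satisfy
$$\|B_n\Pi_n\|\to0,\qquad\|B_n^{-1}(I-\Pi_n)\|\to0 .$$

Fix any $A\in U'$, and set $u_n=\Pi_ne_j-B_n^{-1}(I-\Pi_n)Ae_j$. Then $u_n\to e_j$ and $B_nu_n\to-(I-\Pi)Ae_j$. Hence $(A+B_n)u_n\to\Pi Ae_j$. Taking limits in (3) gives
$$\|Ae_j\|\le\kappa'\|\Pi Ae_j\|\qquad\text{for every }A\in U'.$$
Now apply this inequality with $A=H_n$:
$$\|H_ne_j\|\le\kappa'\|\Pi_nH_ne_j\|+\kappa'\|\Pi-\Pi_n\|\,\|H_ne_j\|\le\kappa'\lambda_{k+1}^n+o(1)\,\|H_ne_j\|.$$
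Thus $\|H_ne_j\|=O(\lambda_j^n)$, a contradiction. ∎

For $C,c>0$, let $\mathcal G_d(C,c)$ be the set of symmetric $d\times d$ matrices $H$ for which there exist numbers $\lambda_1\ge\dots\ge\lambda_d>0$ with
$$|H_{ij}|\le C\min\{\lambda_i,\lambda_j\}\ \text{ for all } i,j,\qquad H\succeq c\operatorname{diag}(\lambda_1,\dots,\lambda_d).$$

**Lemma A.2.** *The set $\mathcal G_d(C,c)$ has finite type.*

*Proof.* We use induction on $d$. The case $d=1$ is trivial.

Let $H\in\mathcal G_d(C,c)$, and put $h=H_{dd}\in[c\lambda_d,C\lambda_d]$. Let $w$ be the last column of $H$ divided by $h$. Then $w_d=1$ and $|w_i|\le C/c$ for all $i$.

Put $\eta=\sqrt{c/(2C)}$. Round each of $w_1,\dots,w_{d-1}$ at random to an adjacent multiple of $\eta$, independently and without bias. The resulting vector $W$ takes values in a finite set that depends only on $d$, $C$ and $c$. Moreover, $\mathbb E[WW^\top]=ww^\top+\Sigma$, where $\Sigma$ is diagonal, $0\le\Sigma_{ii}\le\eta^2$ and $\Sigma_{dd}=0$.

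The matrix $H'=H-h\,\mathbb E[WW^\top]$ has zero last row and column. Its other entries satisfy
$$|H'_{ij}|\le C'\min\{\lambda_i,\lambda_j\},\qquad C'=C+C(C/c+\eta)^2 .$$
For $z$ with $z_d=0$, let $\tilde z$ be $z$ with its last coordinate replaced by $-w\cdot z$. Then
$$z^\top H'z=\tilde z^\top H\tilde z-h\,z^\top\Sigma z\ \ge\ c\sum_{i<d}\lambda_iz_i^2-\frac c2\lambda_d\|z\|^2\ \ge\ \frac c2\sum_{i<d}\lambda_iz_i^2 .$$
So the leading block of $H'$ lies in $\mathcal G_{d-1}(C',c/2)$, which has finite type by induction. Adding the possible values of $W$ to its list of vectors proves the lemma. ∎

To finish, suppose $H\in U'$ satisfies the conclusion of Lemma A.1 for some frame, and write $H$ in that frame. By symmetry, $|H_{ij}|\le C\min\{\lambda_i(H),\lambda_j(H)\}$.

Let $\Lambda$ be the diagonal matrix of eigenvalues of $H$. The matrix $\Lambda^{-1/2}H\Lambda^{-1/2}$ is positive definite and has determinant one. Its entries are at most $C$ in absolute value, so its eigenvalues are at most $Cd$. Its smallest eigenvalue is therefore at least $(Cd)^{1-d}$. Thus $H\in\mathcal G_d(C,(Cd)^{1-d})$ in this frame.

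The space of frames is compact, so finitely many of the neighborhoods from Lemma A.1 cover it. By Lemma A.2, $U'$ is a finite union of sets of finite type, and hence has finite type. ∎

## B Noisy and Misspecified Data

Finite type also bounds the fat-shattering dimension. Say that points $x_1,\dots,x_N$ are *$\gamma$-shattered* in coordinate $k$ if there are thresholds $\theta_1,\dots,\theta_N$ with the following property. For each $\sigma\in\{\pm1\}^N$, some differentiable $f_\sigma$ obeying $K$, with gradients in $[0,1]^d$, satisfies $\sigma_i(\partial_kf_\sigma(x_i)-\theta_i)\ge\gamma$ for all $i$.

**Proposition B.1.** *If $K\subseteq K_V$ with $V$ finite, every $\gamma$-shattered set has at most $(1+2\kappa\sqrt d/\gamma)^d$ points.*

*Proof.* Let $\sigma$ be uniform, and put $\bar y_i=\mathbb E[\nabla f_\sigma(x_i)]$. Take $i\neq j$ with $\theta_i\ge\theta_j$. With probability $1/4$ we have $\sigma_i=1$ and $\sigma_j=-1$, and then the two gradients differ by at least $2\gamma$. By Lemmas 1 and 2,
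$$\kappa\|\bar y_i-\bar y_j\|\ge\mathbb E\|\nabla f_\sigma(x_i)-\nabla f_\sigma(x_j)\|\ge\gamma/2 .$$
So the open balls of radius $\gamma/(4\kappa)$ around the points $\bar y_i\in[0,1]^d$ are disjoint. Comparing volumes gives the bound. ∎

A class of $[0,1]$-valued functions whose fat-shattering dimension is finite at every scale has distribution-free uniform convergence and is agnostically learnable in squared loss (Alon et al. 1997). We can apply this to each coordinate of the gradient. Under a finite type, one can therefore predict nearly as well as the best differentiable function in the class, even when the observations in $[0,1]^d$ are noisy or come from no convex function.
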